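# On the inversion of the variance of the best unbiased estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gamma model with known shape $a$, the variance of the best unbiased estimator of a parametric function $h(\lambda)$ is an explicit series in the derivatives of $h$. We ask whether this variance, as a function of $\lambda$, determines $h$ up to a sign and an additive constant. For every $a$ the answer is negative on a dense set. For $a>1$ it is nevertheless positive generically, and on an explicit class for which the condition $a>1$ is sharp. For all sufficiently large $a$, the best estimators of the mean and of the rate are characterized by their variances, and the logarithm is the only transformation with exactly constant variance. For exponential samples, we obtain a formula recovering any monotone best estimator from the variances at two consecutive sample sizes, although no finite set of sample sizes determines every $h$.

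## 1 Introduction

Let $X$ follow the distribution $\Gamma(a,\lambda)$, with density $\lambda^ax^{a-1}e^{-\lambda x}/\Gamma(a)$, $x>0$. An estimator $u(X)$ with finite second moment for all $\lambda>0$ defines two functions,
$$h_u(\lambda)=\mathbb E_\lambda u(X),\qquad V_u(\lambda)=\operatorname{Var}_\lambda u(X).$$
The first is essentially a Laplace transform. Hence it determines $u$, and $u(X)$ is the uniformly minimum variance unbiased estimator (UMVUE) of $h_u$. The second was expressed through the first by Papadatos (2022, Theorems 2.2–2.4):
$$V_u(\lambda)=\sum_{n=1}^\infty\frac{H_\lambda^{(n)}(0)^2}{n!\,[a]_n},\qquad H_\lambda(y)=h_u\Big(\frac{\lambda}{1-y}\Big),\quad |y|<1,\tag{1.1}$$
where $[a]_n=\Gamma(a+n)/\Gamma(a)$. The first term, $\lambda^2h_u'(\lambda)^2/a$, is the Cramér–Rao bound. The partial sums are the Bhattacharyya bounds; see Blight and Rao (1974).

Our question is whether (1.1) can be inverted: *does the variance of the best estimator reveal what is being estimated?*

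We know of no earlier treatment of this question, but several topics are close to it. For constant $V_u$ it asks for all exact variance-stabilizing transformations. The logarithm is a classical example, while the usual derivation of such transformations is asymptotic (Curtiss (1943), Bar-Lev and Enis (1988)) and gives no uniqueness at a fixed sample size. For $a=1$, a counterexample follows from the independence of the integer and fractional parts of an exponential variable (Steutel and Thiemann (1989), Deng and Chhikara (1990)). Other nonlinear uniqueness problems connected with the Laplace transform are studied by Gorenflo and Hofmann (1994) and Konstantopoulos and Yuan (2019). Generic uniqueness with exceptional cases is familiar from phase retrieval; see Grohs *et al* (2020).

Section 2 treats a single sample size. Section 3 treats several sizes and contains the inversion formula.

## 2 On the determination of an estimator by its variance in gamma models

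### 2.1 Preliminaries and an inverse problem

The sum of $n$ independent $\Gamma(a,\lambda)$ observations is $\Gamma(na,\lambda)$, so it suffices to consider one variable $X$. For exponential data, $a$ is the sample size.

Let $L^2(\lambda)$ be the real $L^2$ space of $\Gamma(a,\lambda)$ and put $L_0^2=\bigcap_{\lambda>0}L^2(\lambda)$. With these norms $L_0^2$ is a Fréchet space, in which $C_c^\infty(0,\infty)$ is dense. For $z\in\mathbb C^+=\{\Re z>0\}$ write
$$\widehat w(z)=\int_0^\infty x^{a-1}e^{-zx}w(x)\,dx,\qquad \mathbb E_zw=\frac{z^a}{\Gamma(a)}\widehat w(z).$$
This extends $h_u$ and $V_u$ holomorphically to $\mathbb C^+$, and
$$|\mathbb E_zw|\le(|z|/\Re z)^a\,\mathbb E_{\Re z}|w|.\tag{2.1}$$

Call $u\in L_0^2$ *determinate* if every $v\in L_0^2$ with $V_v\equiv V_u$ equals $u+c$ a.e. or $-u+c$ a.e. for some constant $c$.

**Problem 1.** Which functions $u\in L_0^2$ are determinate?

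Set $f=u+v$ and $g=u-v$. Then $V_u\equiv V_v$ if and only if $f(X)$ and $g(X)$ are uncorrelated for all $\lambda$, that is,
$$\widehat u(z)^2-\widehat v(z)^2=\widehat f(z)\,\widehat g(z)=\Gamma(a)z^{-a}\,\widehat{fg}(z),\qquad z\in\mathbb C^+.\tag{2.2}$$

Finally, let $\mathcal M$ be the class of $u\in L^2_0$ with the following properties.

1. $u$ is locally of bounded variation, and $\int e^{-\lambda x}|du(x)|<\infty$ for all $\lambda>0$.
2. For some $\alpha>0$ and $c\in\mathbb R$, $u=c$ on $(0,\alpha)$, and $|u-c|$ is bounded away from zero on compact subsets of $(\alpha,\infty)$.

This class contains every nonconstant monotone $u\in L_0^2$ that is constant near zero.

### 2.2 Results

**Theorem 2.1.** *All members of $\mathcal M$ are determinate if and only if $a>1$.*

**Theorem 2.2.** (i) *For every $a>0$, the indeterminate functions are dense in $L_0^2$.*

(ii) *For $a>1$, the determinate functions form a dense $G_\delta$ subset of $L_0^2$.*

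**Theorem 2.3.** (i) *There is an absolute constant $a_0$ with the following property. Let $a\ge a_0$, $-1\le s\le1$ and $v\in L_0^2$. Then $V_v(\lambda)$ is proportional to $\lambda^{-2s}$ if and only if, almost everywhere,*
$$v(x)=c_1x^s+c_2\quad(s\ne0),\qquad v(x)=c_1\log x+c_2\quad(s=0).$$

(ii) *For every $a>1/2$ there are arbitrarily large $s$ for which $x^s$ is indeterminate.*

No smoothness or monotonicity is assumed of the competing function $v$ in these results.

**Example 1.** For $a>1$ the reliability $e^{-\lambda t}$, $t>0$, has the UMVUE $(1-t/x)_+^{a-1}$, which belongs to $\mathcal M$. It is therefore determined by its variance in every exponential sample of size at least two.

**Example 2.** For $a=1$ the variables $\lfloor X\rfloor$ and $X-\lfloor X\rfloor$ are independent. Hence $X-2\lfloor X\rfloor$ has the same variance function as $X$. By Theorem 2.3(i), the sample mean has no such companion once the sample is large enough.

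### 2.3 Proofs

Three lemmas are needed. We write $\mathcal L$ for the ordinary Laplace transform.

**Lemma 2.1.** *Let $b>0$, and let $g$ be smooth, zero on $(0,b]$, positive on $(b,\infty)$ and equal to $1$ near infinity. There is a nonconstant $f\in L_0^2$, vanishing on $(0,b/2)\cup(b,3b/2)$, that is uncorrelated with $g$ for all $\lambda$. If $g=1$ on $[3b/2,\infty)$, then $f$ can be chosen smooth, with all derivatives in $L_0^2$.*

**Proof.** For integers $m>a$ the function $(x^{a-1}g)^{(m)}$ is integrable, so
$$|h_g(z)|\le C_m|z|^{a-m}e^{-b\Re z},\qquad z\in\mathbb C^+.$$
By the Paley–Wiener theorem, $h_g=\mathcal L\rho$, where $\rho$ is real, vanishes on $(0,b)$, and satisfies $e^{-\lambda x}\rho\in L^1$ for all $\lambda>0$. The function $1-h_g$ tends to $1$ at infinity in $\mathbb C^+$ and is $z^a$ times an entire function. Thus it has finitely many zeros in $\mathbb C^+$.

Let $\chi=1/g$ on $(3b/2,\infty)$ and $\chi=0$ elsewhere; this function is bounded. For real $F_0\in C_c^\infty(b/2,b)$, the equation
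$$F=F_0+\chi\cdot(\rho*F)$$
is solved by a Neumann series in $L^2((b/2,\infty),e^{-2\lambda x}dx)$ for large $\lambda$. The solution satisfies $gF=\rho*F$, both sides being zero on $(0,3b/2)$. Consequently, for large $\Re z$,
$$\mathcal LF=\frac{\mathcal LS}{1-h_g},\qquad S=(1-g)F.$$
Here $S$ is square integrable, has compact support, and depends linearly on $F_0$.

Choose $F_0\neq0$ so that $\mathcal LS$ vanishes, with the required multiplicities, at the zeros of $1-h_g$. This imposes only finitely many linear conditions. Then $\mathcal LF$ extends to the Hardy space $H^2$ of every half-plane $\Re z>\lambda>0$, so $f=x^{1-a}F\in L_0^2$. The identity $gF=\rho*F$ gives $\mathbb E_\lambda(fg)=h_gh_f$.

In the last case of the statement, $S=F_0$. Hence $z^m\mathcal LF$ belongs to the same Hardy spaces for every $m$. ∎

**Lemma 2.2.** *Let $W=P+iQ$, with $P,Q$ independent $N(0,1/2)$. Let $k$ be entire and real on $\mathbb R$. Suppose that, for some $A>0$, $0<\gamma<1/2$ and all real $t,y$,*
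$$|k'(t)|\le1,\qquad|k(t+iy)-k(t)|\le Ae^{\gamma y^2},\qquad\mathbb E|k(t+W)-k(t)|^2=1.$$
*Then $k'\equiv1$ or $k'\equiv-1$.*

**Proof.** Rotation invariance gives $\mathbb Ek(t+W)=k(t)$. Thus, for real $c$,
$$\mathbb E\big[(k(z+W)-c)(k(z+\overline W)-c)\big]=1+(k(z)-c)^2$$
for real $z$. Since $2\gamma<1$, the left side is entire, and the identity holds for all $z$.

Take $z=t+iy$ and $c=k(t)$, and move the line of integration in $P$ to $\mathbb R-i\tau$. We obtain
$$\begin{aligned}|k(t+iy)-k(t)|^2&\le1+e^{\tau^2}\,\mathbb E\big[(A+|P|)^2e^{\gamma(y-\tau+Q)^2+\gamma(y-\tau-Q)^2}\big]\\&\le1+(A+1)^2(1-2\gamma)^{-1/2}e^{\tau^2+2\gamma(y-\tau)^2}.\end{aligned}$$
With $\tau=2\gamma y/(1+2\gamma)$, the growth hypothesis therefore holds with the new constants
$$\gamma_1=\frac{\gamma}{1+2\gamma},\qquad A_1=(1-2\gamma)^{-1/4}(A+2).$$
Iteration gives $1/\gamma_j=1/\gamma+2j$. Since $1-2\gamma_j=\gamma_j/\gamma_{j-1}$, it also gives $A_j=O(j^{5/4})$. Choosing $j$ of order $1+y^2$ shows that $k$ has polynomial growth, so $k$ is a polynomial. Its derivative is bounded on $\mathbb R$, hence constant, and the last hypothesis gives $k'^2=1$. ∎

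**Lemma 2.3.** *Let $R$ be zero, or have a countable mixture of exponential distributions as its law. There is a nonnegative measure $U$ on $[0,\infty)$ whose convolution with the law of $R$ is $\mathbb P(R>r)\,dr$.*

**Proof.** For $R=0$ take $U=0$. Otherwise $m(p)=\mathbb Ee^{-pR}=\sum_j\pi_jb_j/(b_j+p)$ is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function (Schilling *et al* (2012), Theorem 7.3). Its Lévy–Khintchine representation gives $1/m(p)=1+p\,\mathcal LU(p)$ with $U\ge0$. Thus $m\,\mathcal LU=(1-m)/p$, as required. ∎

**Proof of Theorem 2.1.** Let $a>1$, $u\in\mathcal M$ with $c=0$, and $V_v\equiv V_u$.

*Step 1: $v$ is constant near zero.* We have
$$V_v(\lambda)=\frac{\lambda^{2a}}{2\Gamma(a)^2}\iint(xx')^{a-1}e^{-\lambda(x+x')}(v(x)-v(x'))^2\,dx\,dx',$$
whereas $V_u(\lambda)=O(\lambda^ae^{-\alpha\lambda})$ as $\lambda\to\infty$. Hence $v(x)=v(x')$ a.e. on $\{x+x'<\alpha\}$. After subtracting a constant, $v=0$ a.e. on $(0,\alpha)$.

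*Step 2: regularity of $v$.* Say that a function $w$ vanishing on $(0,\alpha)$ has *order $p$* if
$$\widehat w(\lambda+i\xi)=O\big((1+|\xi|)^{-p}\big)$$
locally uniformly in $\lambda>0$. The function $u$ has order $1$, because $z\widehat u=\mathcal L\nu$ for the measure $\nu=d(x^{a-1}u)$. By (2.2), $v$ has order $\min(1,a/2)>1/2$.

If $w$ has order $p\in(1/2,1)$, then $w^2$ has order $2p-1$. Indeed, $x^{a-1}e^{-3\lambda x}w^2$ is the product of $(x^{a-1}e^{-\lambda x}w)^2$ and a Schwartz function, and the convolution square of $(1+|\xi|)^{-p}$ is $O((1+|\xi|)^{1-2p})$.

Therefore (2.2) improves an order $p\in(1/2,1)$ of $v$ to $\min(1,p+(a-1)/2)$. After finitely many steps $v$ has order $1$, and $fg=u^2-v^2$ has every order below $1$. Put $\Phi=z\widehat f$ and $\Psi=z\widehat g$. On each closed vertical strip in $\mathbb C^+$ these functions are bounded, and
$$\Phi+\Psi=2\mathcal L\nu,\qquad\Phi\Psi\to0\ \text{ uniformly as }|\Im z|\to\infty.\tag{2.3}$$

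*Step 3: one of $f,g$ has no jumps.* We claim that, after replacing $v$ by $-v$ if necessary,
$$\frac1L\int_{-L}^L|\Psi(1+i\xi)|^2d\xi\to0,\qquad L\to\infty.\tag{2.4}$$
By Wiener's theorem, the Fourier transform of a finite measure without atoms has mean square zero (see Katznelson (2004), Chapter VI). Since $|\Psi|^2\le|\Phi+\Psi|^2+2|\Phi\Psi|$, this proves (2.4) when $\nu$ has no atoms.

Suppose that $\nu$ has an atom at $x_0$. Every sequence $\xi_j\to\infty$ has a subsequence along which $\Phi(\cdot+i\xi_j)$ and $\Psi(\cdot+i\xi_j)$ converge locally uniformly to some $\Phi_*,\Psi_*$, and $e^{-i\xi_jx}$ converges weak-star in $L^\infty(|\nu|)$ to some $\chi$. By (2.3),
$$\Phi_*\Psi_*=0,\qquad\Phi_*+\Psi_*=2\mathcal L(\chi\nu).$$
Since $|\chi(x_0)|=1$, exactly one of $\Phi_*,\Psi_*$ vanishes identically.

Now consider the maxima of $|\Phi(z+i\xi)|$ and of $|\Psi(z+i\xi)|$ over $|z-1|\le1/2$. As $\xi\to\infty$, the smaller tends to zero and the larger stays away from zero. Both are continuous in $\xi$, so the same one is eventually the smaller. Changing the sign of $v$ interchanges $\Phi$ and $\Psi$, and negative $\xi$ are covered by conjugation. This proves (2.4).

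Let $G=x^{a-1}e^{-x}g$, extended by zero to $x\le0$. By Plancherel's theorem,
$$\int|G(x+t)-G(x)|^2dx\le\int\min(t^2,4/\xi^2)\,|\Psi(1+i\xi)|^2d\xi=o(t),\qquad t\downarrow0.\tag{2.5}$$
For the last equality, split the integral at $|\xi|=K/t$. The inner part is $o(t)$ by (2.4), the outer part is $O(t/K)$, and $K$ is arbitrary.

*Step 4: conclusion.* Suppose that neither $f$ nor $g$ vanishes a.e., and let $b_f,b_g\ge\alpha$ be the left endpoints of their supports. By (2.2),
$$x^{a-1}*(x^{a-1}fg)=(x^{a-1}f)*(x^{a-1}g).$$
The right side vanishes on $(0,b_f+b_g)$. Fractional integration is injective on that interval, so $fg=0$ a.e. there.

Hence $g(x)\in\{0,2u(x)\}$ for almost all $x$ in $I=(\alpha,b_f+b_g)$. Put $E=\{g\ne0\}$. By (2.5) and property 2 of $\mathcal M$,
$$\int_J|1_E(x+t)-1_E(x)|\,dx=o(t)$$
for every compact $J\subset I$. Thus $1_E$ has zero distributional derivative on $I$. It follows that either $g=0$ a.e. on $I$ or $f=0$ a.e. on $I$. Both contradict the definition of $b_f,b_g$, so $u$ is determinate.

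*The case $a\le1$.* Let $f=1_{(1,\infty)}$. In distribution, $X$ is the product of an Exp$(\lambda)$ variable and an independent $B\sim\text{Beta}(a,1-a)$, with $B=1$ if $a=1$. So $h_f=\mathcal L\mu$, where $\mu$ is the law of $1/B$.

Define the positive operator $\mathsf Kw=x^{1-a}\big(\mu*(x^{a-1}w)\big)$. It satisfies $h_{\mathsf Kw}=h_fh_w$, and in particular $\mathsf K1=f$. Put
$$g_0=1_{(1/2,1]},\qquad g=\sum_{j\ge0}\mathsf K^jg_0.$$
Since $g_0\le1-\mathsf K1$, we have $0\le g\le1$. Since $\mathsf Kg$ vanishes on $(0,1)$, we have $fg=\mathsf Kg$ a.e. Thus the nonconstant functions $f,g$ are uncorrelated for all $\lambda$, and $f+g$ is indeterminate.

The function $f+g$ is zero on $(0,1/2)$ and at least $1$ afterwards. It has property 1 because $x^{a-1}g=\sum_j\mu^{*j}*(x^{a-1}g_0)$ and $\sum_jh_f(\lambda)^j<\infty$. Hence $f+g\in\mathcal M$. ∎

**Proof of Theorem 2.2.** (i) Let $u\in C_c^\infty(0,\infty)$ and $K>\sup|u|$. Take a smooth $\chi_b$ with values in $[0,1]$ that vanishes exactly on $(0,b]$ and equals $1$ on $[2b,\infty)$. For small $b$, Lemma 2.1 applies to $g=\chi_b+u/K$ and provides $f$. The functions $Kg-K\pm\epsilon f$ have equal variances, and for $\epsilon\ne0$ their sum and difference are nonconstant. They tend to $u$ as $\epsilon\to0$ and then $b\to0$.

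(ii) The class $\mathcal M$ contains the nonconstant finite step functions that never return to their initial value. These are dense, so Theorem 2.1 gives density.

The indeterminate functions form the union of the sets
$$A_m=\big\{u:\ V_v\equiv V_u\text{ and }\min(V_{u+v}(1),V_{u-v}(1))\ge1/m\text{ for some }v\in L_0^2\big\}.$$
To prove that $A_m$ is closed, let $u_j\to u$ with corresponding functions $v_j$, normalized by $h_{v_j}(1)=0$. It suffices to find a subsequence of $v_j$ converging in $L_0^2$.

The Cramér–Rao inequality bounds $h_{v_j}'$ locally uniformly. So $v_j$ is bounded in every $L^2(\lambda)$, and we may assume that it converges weakly in each of them to some $v\in L_0^2$. On the line $\Re z=1$, the functions $\widehat v_j$ converge boundedly and pointwise to $\widehat v$, and (2.2) gives
$$|\widehat v_j|^2\le|\widehat u_j|^2+C|z|^{-a}.$$
Since $a>1$, the last term is integrable on this line, and $\widehat u_j$ converges there in $L^2$ by Plancherel's theorem. Hence $\widehat v_j\to\widehat v$ in $L^2$, and $v_j\to v$ in $L^2$ on compact subsets of $(0,\infty)$.

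No mass escapes to infinity in $L^2(\lambda)$, because of the bound in $L^2(\lambda/2)$. Along a subsequence, $\int_0^1x^{a-1}(v_j-v)^2dx\to\ell\ge0$. Then $\mathbb E_\lambda(v_j-v)^2\to\ell\lambda^a/\Gamma(a)$, and
$$V_u(\lambda)=V_v(\lambda)+\ell\lambda^a/\Gamma(a).$$
But $V_u(\lambda)\le\mathbb E_\lambda u^2=o(\lambda^a)$ as $\lambda\to\infty$. Thus $\ell=0$. ∎

**Proof of Theorem 2.3(i).** Sufficiency follows by scaling. For necessity we may assume $V_v=\lambda^{-2s}$. Let $u$ be a multiple of $x^s$ (of $\log x$ if $s=0$) with the same variance. We first show that $v$ is close to $\pm u$, and then that closeness forces equality.

Throughout, $a$ exceeds a sufficiently large absolute constant, and $C,C_1$ denote absolute constants. Put
$$\varepsilon=a^{-1/2},\qquad\eta=s\varepsilon,\qquad k_w(\zeta)=h_w(e^{\varepsilon\zeta}),\qquad T(y)=(\cos\varepsilon y)^{-a/40},$$
where $\zeta=t+iy$ and $|y|<\pi/(2\varepsilon)$. We have $T\ge e^{y^2/80}$. The inequality $|\sin\theta|\cos^m\theta\le m^{-1/2}$ gives $|(1/T)'|\le1/2$. Hence, for $y\ge0$, the point $y+1/T(y)$ is in the domain of $T$, and
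$$y+2\le C_1T(y),\qquad T\big(y+1/T(y)\big)\le2T(y).\tag{2.6}$$

*Step 1: general estimates.* If $V_w\le\delta^2\lambda^{-2s}$ on $(0,\infty)$, then
$$|k_w'(t)|\le\delta e^{-\eta t},\qquad\big|V_w(e^{\varepsilon\zeta})+(k_w(\zeta)-k_w(t))^2\big|\le\delta^2e^{-2\eta t}T(y)^{42}.\tag{2.7}$$
The first inequality is the Cramér–Rao bound. The left side of the second is $|\mathbb E_z(w-k_w(t))^2|$ with $z=e^{\varepsilon\zeta}$. Write $\Omega=T^{40}$ and $\Re z=e^{\varepsilon t'}$, so that $t-t'=\varepsilon\log\Omega$. By (2.1) and the first inequality, this left side is at most
$$\Omega\big[V_w(e^{\varepsilon t'})+(k_w(t')-k_w(t))^2\big]\le\delta^2e^{-2\eta t}\,\Omega^{1+2/a}(1+\varepsilon^2\log^2\Omega).$$
The last factor is at most $\Omega^{2\varepsilon}$, which proves (2.7). For $w=u$ and $w=v$ we know that $V_w(e^{\varepsilon\zeta})=e^{-2\eta\zeta}$, and so
$$|k_w(\zeta)-k_w(t)|\le\sqrt2\,e^{-\eta t}T(y)^{21},\qquad w\in\{u,v\}.\tag{2.8}$$

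Next let $Z$ have density $\frac{a-1}{\pi}(1-|z|^2)^{a-2}$ on the unit disc, and put $W_a=-\varepsilon^{-1}\log(1-Z)$. Since $\mathbb E|Z|^{2n}=n!/[a]_n$, the series (1.1) is a weighted Bergman norm:
$$V_w(e^{\varepsilon t})=\mathbb E|k_w(t+W_a)-k_w(t)|^2.\tag{2.9}$$
The variable $\Lambda=-a\log(1-|Z|^2)$ is exponential with mean $a/(a-1)$. From $|\log(1-Z)|\le-\log(1-|Z|)$ and $|\sin\arg(1-Z)|\le|Z|$ we get
$$|W_a|\le\sqrt\Lambda+\varepsilon\Lambda,\qquad T(\Im W_a)\le e^{\Lambda/80},\qquad\mathbb Ee^{0.9\Lambda}\le C.\tag{2.10}$$
As $a\to\infty$, $W_a$ converges in law to the variable $W$ of Lemma 2.2.

*Step 2: closeness.* Fix $\delta_0\in(0,1/5)$. We claim that for large $a$, uniformly in $|s|\le1$, every $v$ with $V_v=\lambda^{-2s}$ satisfies
$$k_v'(t)^2\ge(1-\delta_0)e^{-2\eta t},\qquad t\in\mathbb R.\tag{2.11}$$
The rescaling $v(x)\mapsto\lambda_0^sv(x/\lambda_0)$ reduces the claim to $t=0$.

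Suppose that it fails along a sequence $a_j\to\infty$, with functions $k_j$ normalized by $k_j(0)=0$. By (2.7) and (2.8), a subsequence converges locally uniformly to an entire function $k$. This function satisfies the first two hypotheses of Lemma 2.2, with $\gamma=21/80$. For fixed $t$, (2.10) gives
$$|k_j(t+W_{a_j})-k_j(t)|=O(e^{0.3\Lambda})$$
uniformly in $j$. The third moments are therefore bounded, and (2.9) passes to the limit, giving the third hypothesis. Hence $k_j'(0)^2\to1$, a contradiction.

Both $u$ and $v$ satisfy (2.11), so $k_u'$ and $k_v'$ have constant signs on $\mathbb R$. Replacing $v$ by $-v$ if necessary, we make these signs agree. Put $w=v-u$. In (1.1) for $w$, the first term is at most $\delta_0\lambda^{-2s}$, and the remaining terms sum to at most $4\delta_0\lambda^{-2s}$. Thus
$$\delta^2:=\sup_{\lambda>0}\lambda^{2s}V_w(\lambda)\le5\delta_0.\tag{2.12}$$
Assume $\delta>0$ and write $k=k_w$.

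*Step 3: the equation for $k$.* We show that
$$\operatorname{Cov}_\lambda(u,w)=\kappa e^{-\eta t}\,\mathbb Ek'(t+R),\qquad\lambda=e^{\varepsilon t},\tag{2.13}$$
where $1/2\le|\kappa|\le2$, and $R$ is zero or a mixture of exponentials with rates at least $(a-1)\varepsilon$.

For $s=1$ take $R=0$, since $\operatorname{Cov}_\lambda(X,w)=-h_w'(\lambda)$. For $s<1$, the difference $u(x)-u(x')$ is a constant multiple of
$$\lambda^{-s}\int_0^\infty(e^{-q\lambda x}-e^{-q\lambda x'})\,q^{-1-s}dq,$$
whose integrand has constant sign. Also,
$$\operatorname{Cov}_\lambda(e^{-q\lambda X},w)=(1+q)^{-a}\big[h_w(\lambda(1+q))-h_w(\lambda)\big].$$
Write the covariance using two independent copies of $X$, apply Fubini's theorem and substitute $1+q=e^r$. This shows that $\operatorname{Cov}_\lambda(u,w)$ is a constant multiple of
$$\lambda^{-s}\int_0^\infty\big[h_w(\lambda e^r)-h_w(\lambda)\big]e^{-(a+s)r}(1-e^{-r})^{-1-s}dr.$$
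Expressing the bracket as the integral of its derivative gives (2.13), where $\varepsilon R$ has density proportional to
$$\sum_{j\ge0}\frac{[1+s]_j}{j!}\,\frac{e^{-(a+s+j)r}}{a+s+j}.$$
The coefficients are nonnegative because $s\ge-1$, and the sum is integrable because $s<1$.

The same calculation with $u$ in place of $w$ gives $1=\kappa k_u'(0)\,\mathbb Ee^{-\eta R}$. The last expectation lies between $(a-1)/a$ and $(a-1)/(a-2)$. The bounds on $\kappa$ now follow from (2.7) and (2.11).

By (2.7), (2.8) and Cauchy's estimate, $e^{\eta t}k'(\zeta)$ is bounded on closed substrips. Hence $F(\zeta)=\mathbb Ek'(\zeta+R)$ is holomorphic. The equality $V_v=V_u$ means $V_w=-2\operatorname{Cov}(u,w)$, so throughout the strip
$$V_w(e^{\varepsilon\zeta})=-2\kappa e^{-\eta\zeta}F(\zeta).$$
For $y\ge0$ define
$$N(y)=\sup e^{\eta t}|k(t+iy')-k(t)|,\qquad M(y)=\sup e^{\eta t}|F(t+iy')|,$$
the suprema being over $t\in\mathbb R$ and $|y'|\le y$. The function $N$ is locally Lipschitz, with $N(0)=0$. From (2.7),
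$$N^2\le4M+\delta^2T^{42},\qquad M\le N^2+\delta^2T^{42}.\tag{2.14}$$

*Step 4: two bounds for $N$.* Let $B=\delta T^{21}+T$ and $A=\sup_yN/B$, which is finite by (2.8). Cauchy's estimate on discs of radius $1/T(y)$, together with (2.6), yields
$$M(y)\le CT(y)\big[N(y+1/T(y))+\delta\big]\le C(A+1)B(y)^2.$$
The first inequality in (2.14) then gives $A^2\le C(A+1)$. Therefore
$$N\le C(\delta T^{21}+T).\tag{2.15}$$

For the second bound, take $U$ from Lemma 2.3. Its defining identity gives
$$\int e^{\varepsilon r}U(dr)\le\int_0^\infty e^{\varepsilon r}\,\mathbb P(R>r)\,dr\le\frac1{(a-2)\varepsilon}\le1,$$
and
$$k(\zeta)=\mathbb Ek(\zeta+R)-\int F(\zeta+r)\,U(dr).$$
The first term on the right is a primitive of $F$. Hence $N(y)\le(y+2)M(y)$. Since $M(0)\le\delta^2$, we also have
$$|k(t+r)-k(t)|\le\delta^2(|r|+2)e^{\varepsilon|r|}e^{-\eta t},\qquad t,r\in\mathbb R.\tag{2.16}$$

Put $p=C_1TN$ and $q=C_1\delta T^{22}$. By (2.6) and (2.14),
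$$p\le p^2+q^2.$$
On the initial interval where $q<1/2$, the continuous function $p$ starts at zero and cannot equal $1/2$. So $p\le2q^2$ there. Where $q\ge1/2$, (2.15) gives $N\le CTq^{3/2}$. In both regions,
$$N\le C\delta^{3/2}T^{34}.\tag{2.17}$$

*Step 5: conclusion.* Insert (2.16) and (2.17) in (2.9). By (2.10), and since $68/80<0.9$,
$$e^{2\eta t}V_w(e^{\varepsilon t})\le C\delta^3\,\mathbb Ee^{0.9\Lambda}\le C\delta^3.$$
Thus $\delta^2\le C\delta^3$, with $C$ independent of $\delta_0$. This contradicts (2.12) if $\delta_0$ was chosen small enough. Hence $\delta=0$ and $v-u$ is constant. ∎

**Proof of Theorem 2.3(ii).** By the duplication formula and Stirling's formula, as $|p|\to\infty$ with $\Re p\ge0$,
$$\varrho(p):=\frac{(\mathbb E_\lambda X^p)^2}{\mathbb E_\lambda X^{2p}}=\frac{\Gamma(a+p)^2}{\Gamma(a)\Gamma(a+2p)}\sim\frac{2^{1-a}\sqrt\pi}{\Gamma(a)}\,4^{-p}p^{a-1/2}.$$
Let $p_j=(a-\frac12)\log_4j+ij$. Along a subsequence, $\varrho(p_j+\zeta)\to c\,4^{-\zeta}$ locally uniformly in $\mathbb C$, with $c\ne0$. By Hurwitz's theorem, $\varrho(p)=1$ has roots $p=s+i\tau$ with $s$ and $\tau$ arbitrarily large.

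At such a root $\mathbb E_\lambda(X^p-\mathbb E_\lambda X^p)^2=0$. Therefore
$$\operatorname{Var}_\lambda\big(X^s\cos(\tau\log X)\big)=\tfrac12\,\mathbb E_\lambda|X^p-\mathbb E_\lambda X^p|^2,$$
which is a positive multiple of $\lambda^{-2s}$. ∎

## 3 An inversion formula for the variance in exponential samples

Let $S_n$ be the sum of $n$ independent Exp$(\lambda)$ observations. Write $u_n(S_n)$ for the UMVUE of $h$ and $V_n(\lambda)$ for its variance. Whenever $V_n$ is mentioned, it is assumed finite for all $\lambda$. The same then holds for all larger sizes, since conditioning on $S_{n+1}$ gives
$$u_{n+1}(x)=\frac n{x^n}\int_0^xt^{n-1}u_n(t)\,dt,\qquad\text{so that}\qquad u_n=u_{n+1}+\frac xn\,u_{n+1}'.\tag{3.1}$$

**Theorem 3.1.** (A) *The function*
$$\phi(\lambda)=n\cdot n!\;\lambda^{-n}\big(V_n(\lambda)-V_{n+1}(\lambda)\big)$$
*is the Laplace transform of $x^{n+1}u_{n+1}'(x)^2$. If $u_{n+1}$ is monotone, then*
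$$u_{n+1}(x)=c\pm\int_1^x\sqrt{\frac{(\mathcal L^{-1}\phi)(t)}{t^{n+1}}}\;dt,\tag{3.2}$$
*and every parametric function with the same $V_n$ and $V_{n+1}$ equals $\pm h+c$.*

(B) *The functions $V_n$, $n\in D$, determine every $h$ up to sign and an additive constant if and only if the set $D$ of sample sizes is infinite.*

**Proof.** (A) Let $\Delta(x)=\operatorname{Var}(u_n(S_n)\mid S_{n+1}=x)$. Then
$$x^n\Delta(x)=n\int_0^xt^{n-1}u_n(t)^2dt-x^nu_{n+1}(x)^2.$$
This nonnegative function tends to zero at the origin. By (3.1), its derivative is
$$nx^{n-1}(u_n-u_{n+1})^2=x^{n+1}u_{n+1}'(x)^2/n.$$
Since $V_n-V_{n+1}=\mathbb E_\lambda\Delta(S_{n+1})$, Tonelli's theorem gives the first assertion, and (3.2) follows.

If $v$ is the UMVUE at size $n+1$ of a function with the same two variances, then $|v'|=|u_{n+1}'|$ a.e. Monotonicity of $u_{n+1}$ gives, for $x'<x$,
$$|v(x)-v(x')|\le\int_{x'}^x|v'(t)|\,dt=|u_{n+1}(x)-u_{n+1}(x')|.$$
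Equality of the variances at size $n+1$ forces equality here for almost all pairs. Hence $v'$ has constant sign, and $v=\pm u_{n+1}+c$.

(B) By (1.1) and dominated convergence, $nV_n(\lambda)\to\lambda^2h'(\lambda)^2$. An infinite $D$ therefore determines $h'^2$, and by analyticity it determines $h'$ up to one global sign.

Now let $D\subset\{1,\dots,m\}$. Apply Lemma 2.1 with $a=m$ and $g=1$ on $[3b/2,\infty)$. Starting from $f_m=f$ and $g_m=g$, define $f_n,g_n$ for $n<m$ by the second formula in (3.1). These are UMVUEs with finite variance of the same two nonconstant parametric functions $h_f,h_g$.

Every $f_n$ vanishes on $(b,3b/2)$, and every $g_n'$ vanishes outside that interval. Thus
$$(g_n'+f_n')^2=(g_n'-f_n')^2,\qquad n\le m.$$
By (A), the functions $h_g+h_f$ and $h_g-h_f$ have the same differences $V_n-V_{n+1}$ for $n<m$. They have the same $V_m$ by Lemma 2.1. Hence their variances agree at all sizes $1,\dots,m$. ∎

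Part (A) applies at every $n$ to $\log\lambda$, to $e^{-\lambda t}$, and to $\lambda^{-s}$ with $s>-n/2$. In particular, a second, adjacent sample size removes the ambiguity found in Theorem 2.3(ii). The inverse transform in (3.2) can be computed by the Post–Widder formula (Widder (1946)), or by the Laguerre series of Papadatos (2022, Theorem 3.1) when its square-summability condition holds.

Two questions remain open. We do not know whether the generic uniqueness of Theorem 2.2(ii) holds for some $a\le1$. Also, the constant $a_0$ in Theorem 2.3(i) comes from a compactness argument, and we have not computed it. Example 2 shows that $a_0>1$, but we do not know whether two exponential observations already suffice.
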